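# FINITE TERMINATION OF PHASE I, INTEGER DATA, AND SMALE'S NINTH PROBLEM

Claude

*Autonomous unpublished manuscript*

## Abstract

Todd's combined phase I–phase II algorithm for linear programming raises the objective only while it is below the optimal value, and on problems normalized to a simplex it converges at a rate depending only on the dimension. It need not reach a feasible point. We ask whether some algorithm with polynomial work can keep these two properties and always terminate phase I, on normalized problems that are strictly feasible and start above the optimal value. We prove that such an algorithm exists if and only if linear inequalities can be decided in polynomial time over the real numbers. This is Smale's ninth problem, which we do not settle.

The main step is a transfer theorem. If a number of arithmetic operations and comparisons polynomial in the dimensions, without rounding, suffices to decide linear inequalities for all integer data, or for almost all real data, then the same is true for all real data. Both results rest on an unconditional termination bound: for any real $m\times n$ matrix, a phase I on the simplex that squares a residual of norm at most $1/2$ at each step, and purifies its iterates, ends after $O(mn\log(m+n))$ steps.

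## 1. Introduction

An interior-point method that is not given a feasible starting point has to find one. The classical device is an artificial variable with a large cost $M$. The combined phase I–phase II algorithms of Anstreicher [3, 4] and Todd [17] avoid choosing $M$ by working on feasibility and optimality at once, as does the later self-dual method of Ye, Todd and Mizuno [22]. The price is that the iterates may be feasible only in the limit. Todd [17, section 6] gives two modifications that make it possible for phase I to end, but neither is shown to ensure it. This paper determines what a guarantee would require.

The question turns out to involve a second one, about the role of integer data. When the data are integers, a nonzero determinant has absolute value at least one. This fact supplies a valid $M$, and it tells us when an approximate solution can be converted into an exact one (see Grötschel, Lovász and Schrijver [10] and Ye [21]). For real data it is lost, and Traub and Woźniakowski [18] showed that the ellipsoid method then has no bound in terms of the dimensions.

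Smale's ninth problem [15] asks whether $Ax\ge b$ can be decided for all real data in a number of operations polynomial in the dimensions. It remains open, and the log-barrier path-following methods do not solve it (Allamigeon et al. [2]). Partial results have been carried from integer to real data one algorithm at a time. Tardos's theorem [16] was extended by Vavasis and Ye [19] and by Dadush, Natura and Végh [7], with bounds involving a condition number of $A$. Recently Dadush et al. [6, section 1.4.1] developed a special initialization, in part because the usual bit-length choice of $M$ is unavailable in their model.

We prove three results. First, suitable squaring rules end phase I after $O(mn\log(m+n))$ rounds, whatever the real data. This holds for the cost $M$ of an artificial variable (Theorem 3.1) and for the residual of a homogeneous system on the simplex (Theorem 4.1). These bounds count rounds, not the work within a round.

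Second, integrality can be removed from any algorithm for general linear inequalities that is polynomial in the dimensions and does not round (Theorem 5.1). Such an algorithm for integer data solves Smale's problem, however it exploits the fact that its data are integers. Nondegeneracy assumptions can be removed in the same way, and so can the assumption that a valid $M$ is supplied.

Third, we answer the question of termination (Theorem 6.1). On the class of problems defined in section 2, any two of Todd's rate, Todd's monotonicity, and finite termination of phase I can be obtained together. All three can be obtained exactly when Smale's problem has a positive answer.

Several of the ideas have antecedents. Our basic lemma says that the values of integer polynomials at one real point occupy few orders of magnitude, on a doubly logarithmic scale. It is a quantitative relative of Abhyankar's inequality for valuations [1]. Frank and Tardos [9] exploit a similar phenomenon for linear forms, and our count of subset sums resembles one of Shoup and Smolensky [14]. Rapidly growing sequences are used in place of generic points by Blum et al. [5] and Koiran [11]. Guessing a condition number by repeated squaring appears in [7, 19], where the number of guesses is bounded in terms of that condition number. Our purification step is Wolfe's [20], and De Loera, Haddock and Rademacher [8] reduce rational linear programming to his nearest-point problem. Megiddo [12] studies approximate solutions of linear programs with real data. We know of no earlier proof of the three results above.

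Section 2 fixes the problem and the model of computation. Section 3 proves the basic lemma and applies it to the choice of $M$. Section 4 shows that squaring the residual is enough to solve linear inequalities. Section 5 contains the transfer theorem, and section 6 returns to combined algorithms.

The transfer theorem has limits. It does not cover algorithms that round. It counts arithmetic operations, as Smale's problem does, and the algorithm it produces forms very large numbers. It also perturbs every matrix entry, so it does not preserve special structure such as sparsity. We leave open whether these limits can be removed.

## 2. Combined algorithms and the model of computation

An *algorithm* is a machine over the real numbers in the sense of [5]. It adds, subtracts, multiplies, divides and tests signs exactly, at unit cost, and it may contain finitely many real constants. It has no rounding or square-root operation. The dimensions $m,n\ge1$ of the input are given in unary.

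An algorithm is *polynomial* on a set of inputs if it halts on each of them within a number of steps bounded by a polynomial in $m+n$. On other inputs it may do anything. When we use it as a subroutine, we stop it if it exceeds its time bound or tries to divide by zero. Smale's problem asks whether the following is true.

**(S)** Some algorithm decides the solvability of $Ax\ge b$ and is polynomial on all real inputs.

We write $e$ for a vector of ones, $\|\cdot\|$ for the Euclidean norm, and $\log$ for the logarithm to base 2. Following [17], we consider

$$
\text{(P)}\qquad \min\ c^Tx,\qquad Ax=b,\quad \xi^Tx=0,\quad x\ge0,
$$

where $A$ is $m\times n$. Let $v(P)$ be the optimal value, and put

$$
F'_+(P):=\{x>0: Ax=b\},\qquad F_+(P):=\{x\in F'_+(P):\xi^Tx=0\}.
$$

We call (P) *admissible* if

(i) $Ae=b$, $\xi^Te>0$, and $e^Tx=n$ is one of the equations $Ax=b$;

(ii) $F_+(P)$ is nonempty; and

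(iii) $c^Te>v(P)$.

A *combined algorithm* generates points $x^0=e,x^1,x^2,\dots$ in $F'_+(P)$, the first $k$ of them in a number of steps polynomial in $m+n+k$. We are interested in three properties. In the first, $p$ is a fixed polynomial with positive integer coefficients.

**(R) Rate.** For all integers $t\ge1$ and $k\ge t\,p(m+n)$,
$$
|\xi^Tx^k|\le2^{-t}\xi^Te,\qquad c^Tx^k-v(P)\le2^{-t}\,(c^Te-v(P)).
$$

**(M) Monotonicity.** For all $k$, $\;c^Tx^{k+1}\le\max\{c^Tx^k,v(P)\}$.

**(T) Termination of phase I.** From some iteration on, $x^k\in F_+(P)$.

Note that (T) places no bound on the iteration at which phase I ends.

Todd's algorithm has (R) and (M) on admissible problems. Indeed, run it with parameter $q=2n$ and initial lower bound $n\min_jc_j$. By [17, Theorem 5.1] and (i), it generates lower bounds $z_k\le v(P)$ with

$$
0\le\xi^Tx^k\le\theta_k\xi^Te,\qquad c^Tx^k\le(1-\theta_k)z_k+\theta_kc^Te,\qquad c^Tx^k\le\max\{c^Tx^{k-1},z_k\}
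$$

for $k\ge1$. Here $\theta_k=\exp(-(k-1)/4q)$, where we have allowed for one shortened step in case $\xi^Tx$ reaches zero. Replacing $z_k$ by $v(P)$ gives (R) and (M).

The only square root in that algorithm normalizes the step to length $1/2$. Any length in $[1/3,1/2]$ gives the same guaranteed decrease of the potential functions, and such a length can be found by rational operations.

**Proposition 2.1.** For any two of (R), (M) and (T), there is a combined algorithm having both on all admissible problems.

**Proof.** We have dealt with (R) and (M). Let $x^*$ be optimal and let $x^\circ\in F_+(P)$. Choose $0<\lambda\le1$ with $\lambda(c^Tx^\circ-v(P))\le c^Te-v(P)$, and set

$$
\hat x^k:=x^*+2^{-k}\lambda(x^\circ-x^*)\in F_+(P). \tag{1}
$$

Both $x^*$ and $x^\circ$ can be found by enumerating bases, the latter by maximizing $\min_jx_j$ over the feasible region. Carry out one step of this computation per iteration, and output $\hat x^k$ once it is finished. Until then, output Todd's iterates to obtain (R) and (T), or output $e$ to obtain (M) and (T). ∎

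The conflict among the three properties comes from the next observation, which also explains assumption (iii).

**Lemma 2.1.** Suppose that $c^Tx$ is not constant on the feasible region of (P). If (M) and (T) hold, then $c^Tx^k>v(P)$ for every $k$.

**Proof.** If $c^Tx^k\le v(P)$ for some $k$, then by (M) the same holds for all later $k$. By (T), some strictly positive feasible point is then optimal. Such a point is in the relative interior of the feasible region, so the objective is constant on that region. ∎

An algorithm with all three properties must therefore approximate $v(P)$ from above in a time that does not depend on the data. (Zhang et al. [23] show that two-sided approximation of the optimal value is impossible for zero-respecting first-order methods in convex bilevel optimization.)

A small example shows what is involved. Let $n=3$, let $Ax=b$ be the single equation $e^Tx=3$, and let $c=(3,1,0)^T$. For $0<\delta<1$, the choices

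$$
\xi=(1,-\delta^2,0)^T\qquad\text{and}\qquad\xi=(1,-\delta^2,\delta)^T
$$

give admissible problems with optimal values $0$ and $3/(1+\delta)$. At iteration $k=p(4)$, (R) requires $c^Tx^k\le2$ in the first problem, while Lemma 2.1 requires $c^Tx^k>3/(1+\delta)$ in the second. Hence $x^k$ can have no limit as $\xi\to(1,0,0)^T$. This rules out algorithms whose iterates are continuous there. The rest of the paper deals with arbitrary algorithms.

## 3. Orders of magnitude

The *norm* of a polynomial is the sum of the absolute values of its coefficients. It is subadditive and submultiplicative. We say that a polynomial has *size at most* $s$ if it has integer coefficients, degree at most $2^s$, and norm at most $2^{2^s}$. For example, the determinant of order $m$ has size $O(\log(m+1))$ as a polynomial in its entries.

The value of such a polynomial at a real point can be nonzero and arbitrarily small. We show that only a few essentially different degrees of smallness can occur at any one point.

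**Lemma 3.1.** Let $a\in\mathbb R^N$. Suppose that $\rho_i=f_i(a)/g_i(a)>0$ for $i=1,\dots,k$, where $f_i$ and $g_i$ have size at most $s$ and $g_i(a)\ne0$. If

$$
\rho_1\le\tfrac12\qquad\text{and}\qquad\rho_{i+1}\le\rho_i^2\quad(1\le i<k),
$$

then

$$
k\le(N+1)(s+2+\log k). \tag{2}
$$

In particular, $k\le(N+1)^2(s+4)^2$, and $k=O(N(s+\log(N+1)))$.

**Proof.** By induction on $i$,

$$
\rho_i\le\tfrac12\prod_{l<i}\rho_l. \tag{3}
$$

For $J\subseteq\{1,\dots,k\}$ let $\rho_J:=\prod_{i\in J}\rho_i$, and order the sets $J$ by increasing $\sum_{i\in J}2^i$. If $J'$ comes after $J$, then the largest index $i$ at which they differ lies in $J'$. By (3),

$$
\rho_{J'}/\rho_J\le\rho_i\Big/\prod_{l<i}\rho_l\le\tfrac12 .
$$

Thus each of the $2^k$ numbers $\rho_J$ exceeds the sum of all later ones. It follows that their $2^{2^k}$ subset sums are distinct.

Now define the polynomials

$$
F_J:=\prod_{i\in J}f_i\prod_{i\notin J}g_i .
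$$

Since $F_J(a)=\rho_J\prod_ig_i(a)$, the $2^{2^k}$ subset sums of the $F_J$ take distinct values at $a$. They are therefore distinct polynomials.

Each of these sums has degree at most $kd$, where $d:=2^s$. Its coefficients are integers of absolute value at most $2^k\cdot2^{kd}$. There are at most $(kd+1)^N$ possible monomials, and at most $2^{k(d+1)+2}$ choices for each coefficient. Taking logarithms, we find

$$
2^k\le(kd+1)^N\,(k(d+1)+2)\le(4kd)^{N+1}.
$$

Taking logarithms again gives (2). Since $\log k\le2\sqrt k$, (2) implies $k\le(N+1)(s+4)\sqrt k$, which is the second bound. Substituting that bound into the right-hand side of (2) gives the third. ∎

The lemma is sharp up to the term in $\log(N+1)$. Take $a_1=1/2$ and $a_{j+1}=a_j^{2^{s+1}}$. Then the $N(s+1)$ numbers $a_j^{2^l}$, $0\le l\le s$, satisfy its hypotheses.

As a first application we consider the cost of an artificial variable. For the rest of this section, (P) need not be admissible. We assume instead that $\xi\ge0$, that $A$ has full row rank, and that $Ax=b$, $x\ge0$ is solvable. The penalized problem is

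$$
(\mathrm P_M)\qquad\min\ (c+M\xi)^Tx,\qquad Ax=b,\quad x\ge0 .
$$

To solve it means to find a feasible basis that either has nonnegative reduced costs or has an unbounded edge with negative reduced cost. Write the reduced costs as $\bar c_j+M\bar\xi_j$. Start with $M=2$ and repeat the following.

1) Solve $(\mathrm P_M)$.
2) If the basis is optimal and $\bar\xi\ge0$, stop. If it is optimal and $\bar\xi\not\ge0$, choose $j$ with $\bar\xi_j<0$.
3) If instead column $j$ gives an unbounded edge, stop if $\bar\xi_j=0$.
4) Set $\mu:=-\bar c_j/\bar\xi_j$ and $M:=\mu^2$.

**Theorem 3.1.** Under the assumptions just stated, for all real data this procedure stops after $O(mn\log(m+n))$ rounds. It then yields an optimal solution of (P) or shows that there is none.

**Proof.** If it stops in step 2, the basic solution $x$ minimizes both $(c+M\xi)^Tx$ and $\xi^Tx$. So $x$ is optimal in (P) if $\xi^Tx=0$, and (P) is infeasible otherwise. If it stops in step 3, the edge direction $d\ge0$ has $Ad=0$, $\xi^Td=0$ and $c^Td<0$. Then (P) has no optimal solution.

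When step 4 is reached, there are two cases. Either $\bar\xi_j<0$ and $\bar c_j+M\bar\xi_j\ge0$, or $\bar\xi_j=\xi^Td>0$ and $\bar c_j+M\bar\xi_j<0$. In both cases $\mu\ge M$. The successive values therefore satisfy $\mu_1\ge2$ and $\mu_{i+1}\ge\mu_i^2$.

By Cramer's rule, $1/\mu_i$ is, up to sign, a ratio of two determinants of order $m+1$ in the entries of $A$, $c$ and $\xi$. Now apply Lemma 3.1 with $N=(m+2)n$. ∎

Step 4 combines two ideas, and the proof uses both. Squaring $M$ without looking at the basis gives no bound in terms of $m$ and $n$. On the other hand, a parametric linear program can have exponentially many breakpoints (Murty [13]), so we cannot afford to visit them one at a time.

## 4. Squaring the residual

Let $W$ be a real $m\times n$ matrix with columns $w_j$, and let $\Delta:=\{x\ge0:e^Tx=1\}$. We study the phase-I problem

$$
\text{(G)}\qquad Wx=0,\quad x\in\Delta .
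$$

It is solvable exactly when $0$ lies in the convex hull of the columns.

Call $x\in\Delta$ *pure* if the columns in its support $J$ are affinely independent and $Wx$ is the point of their affine hull nearest the origin. In that case $|J|\le m+1$. Fix $j_0\in J$, and let $E$ have columns $w_j-w_{j_0}$ for $j\in J\setminus\{j_0\}$. Then $\|Wx\|$ is the distance from $w_{j_0}$ to the range of $E$, and Gram's formula gives

$$
\|Wx\|^2=\frac{\det(W_J^TW_J)}{\det(E^TE)}. \tag{4}
$$

An empty determinant is $1$. The next lemma is essentially the minor cycle of Wolfe [20].

**Lemma 4.1.** There is a polynomial algorithm that, given $W$ and $x\in\Delta$, finds a pure $x'\in\Delta$ with $\|Wx'\|\le\|Wx\|$.

**Proof.** Let $J$ be the support of $x$. If its columns are affinely dependent, choose $d\ne0$ supported on $J$ with $Wd=0$ and $e^Td=0$. Move along $d$ until a component vanishes.

Otherwise, compute the minimizer $\hat x$ of $\|W\hat x\|$ among vectors supported on $J$ with $e^T\hat x=1$. This requires solving a linear system. If $\hat x_J>0$, return $\hat x$. If not, move from $x$ toward $\hat x$ until a component vanishes.

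Neither move increases $\|Wx\|$, and each shrinks the support. We therefore finish within $n$ repetitions. ∎

**Theorem 4.1.** Let $W$ be any real $m\times n$ matrix. Let $x^1,\dots,x^k$ be pure points with nonzero residuals such that

$$
\|Wx^1\|\le\tfrac12\qquad\text{and}\qquad\|Wx^{i+1}\|\le\|Wx^i\|^2\quad(1\le i<k).
$$

Then $k=O(mn\log(m+n))$.

**Proof.** As polynomials in the entries of $W$, the determinants in (4) have degree at most $2(m+1)$ and norm at most $(m+1)!\,(4m)^{m+1}$. Their size is thus $O(\log(m+1))$. Apply Lemma 3.1 with $N=mn$ and $\rho_i=\|Wx^i\|^2$. ∎

The theorem gives no lower bound on a nonzero residual, and no such bound exists in terms of $m$ and $n$. It limits only the number of times that a pure residual can be squared without becoming zero.

A *squaring procedure* is an algorithm with the following property. Its input is $W$ and a point $x\in\Delta$ with $0<\|Wx\|\le1/2$. On the inputs for which (G) is solvable, it is polynomial and returns $x'\in\Delta$ with $\|Wx'\|\le\|Wx\|^2$.

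**Theorem 4.2.** If a squaring procedure exists, then (S) holds.

**Proof.** We first solve (G). Divide $W$ by $2(1+\sum_{i,j}|w_{ij}|)$, so that $\|Wx\|\le1/2$ throughout $\Delta$. Start at a vertex $x$ of $\Delta$, which is pure.

While $Wx\ne0$, call the squaring procedure. If it fails to return a point $x'\in\Delta$ with $\|Wx'\|^2\le\|Wx\|^4$, then (G) is unsolvable and we stop. Otherwise, replace $x$ by the pure point that Lemma 4.1 produces from $x'$. By Theorem 4.1, after $O(mn\log(m+n))$ calls we have a solution of (G) or know that there is none.

Now consider $Ax\ge b$. By splitting variables and adding slacks, write it as

$$
\sum_{j=1}^r z_jw_j=b,\qquad z\ge0. \tag{5}
$$

Put $w_0:=-b$, and solve (G) for the columns $w_0,\dots,w_r$. If (G) is unsolvable, so is (5). If the solution found has a positive weight on $w_0$, then (5) is solvable.

In the remaining case the solution has nonempty support $J\subseteq\{1,\dots,r\}$. A positive combination of the columns in $J$ is zero, so the cone they generate is a subspace $V$. Hence (5) is solvable if and only if it is solvable after we delete these columns and project $b$ and the other columns orthogonally onto $V^\perp$. The projection needs only rational operations. Since $r$ decreases, we solve at most $r+1$ instances of (G). ∎

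Any global order of convergence $1+1/p(m+n)$ would do in place of $2$, since $p(m+n)$ repetitions give an exponent of at least $2$.

## 5. From integer data to real data

Call a set of inputs a *net* if, for each choice of the dimensions, it meets every cube $w+[0,1]^N$ in the corresponding input space $\mathbb R^N$. The integer inputs form a net. So does any set whose complement has measure zero in each input space.

Suppose that an algorithm is correct only on a net. We would like to magnify the real data and move them to a nearby point of the net, but we cannot round. Instead we move to a point where the algorithm behaves in the same way throughout a unit cube.

Fix $\gamma\in\mathbb R^l$, which will be the vector of the algorithm's constants. Call $w\in\mathbb R^N$ *$s$-stable* if, for every polynomial $F$ in $N+l$ variables of size at most $s$, the sign of $F(\cdot,\gamma)$ is constant on $w+[0,1]^N$. The sign may be positive, negative or zero.

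**Lemma 5.1.** Given positive integers $N$ and $s$, one can compute, in a number of steps polynomial in $N+s$, positive vectors $u^1,\dots,u^K\in\mathbb R^N$ with the following property. For every $w\in\mathbb R^N$, at least one of the points $w+u^i$ is $s$-stable.

**Proof.** Put

$$
d:=2^s,\qquad D:=(2d)^N,\qquad K:=(N+l+1)^2(s+5)^2+1,
$$

and define

$$
B_1:=4d,\qquad B_{i+1}:=B_i^{4D},\qquad u^i_j:=B_i^{\,2(2d)^{j-1}}\quad(1\le j\le N).
$$

Every exponent here is a power of two with logarithm $O(Ns)$. So all these numbers are obtained with $O(KNs)$ multiplications.

Fix $w$. Consider all ratios $|f(w,\gamma)/g(w,\gamma)|$ of nonzero values of polynomials of size at most $s+1$. Suppose that each interval $[B_i,B_i^{2D}]$, $1\le i\le K$, contained such a ratio $r_i$. Then $r_1\ge2$ and $r_{i+1}\ge r_i^2$, so the numbers $1/r_i$ would contradict Lemma 3.1. Hence there is an $i$ such that, with $B:=B_i$,

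$$
\text{no such ratio lies in }[B,B^{2D}]. \tag{6}
$$

Let $u:=u^i$. We show that $w+u$ is $s$-stable.

Let $F$ have size at most $s$, and expand it in new variables $U=(U_1,\dots,U_N)$:

$$
F(w+U,\gamma)=\sum_\alpha f_\alpha(w,\gamma)\,U^\alpha. \tag{7}
$$

Replacing each variable $X_j$ by $X_j+U_j$ multiplies the norm of $F$ by at most $2^d$. Thus each $f_\alpha$ has size at most $s+1$. If all the coefficients in (7) vanish, then $F(\cdot,\gamma)$ is identically zero and we are done. Assume that this is not the case.

We have $u^\alpha=B^{2\nu(\alpha)}$, where $\nu(\alpha):=\sum_j\alpha_j(2d)^{j-1}$. Since each $\alpha_j\le d$, the integers $\nu(\alpha)$ are distinct and lie between $0$ and $D-1$.

Take two nonzero terms of (7) at $U=u$, with indices $\alpha$ and $\beta$ ordered so that $t:=\nu(\beta)-\nu(\alpha)\ge1$. The ratio of their absolute values is

$$
\left|\frac{f_\alpha(w,\gamma)}{f_\beta(w,\gamma)}\right|B^{-2t}.
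$$

By (6), this is either less than $B^{1-2t}\le B^{-1}$ or greater than $B^{2D-2t}\ge B^2$. So any two nonzero terms differ in absolute value by a factor of more than $B\ge4$. The absolute values of all terms but the largest therefore sum to less than one third of the largest.

Finally, replace $u$ by $u+\theta$ with $\theta\in[0,1]^N$. Each term is multiplied by a number between $1$ and $(1+B^{-2})^d<2$. The largest term still outweighs all the others together, and so the sign of (7) does not depend on $\theta$. ∎

We can now prove the transfer theorem. We need its hypothesis only for systems with a positive right-hand side.

**Theorem 5.1.** Suppose that there are a net of inputs $(Z,h)$ and an algorithm that, on those members of the net with $h>0$, is polynomial and decides correctly whether $Z^Ty\ge h$ is solvable. Then (S) holds.

**Proof.** Call the given algorithm $\mathcal A$. Let $\gamma$ be its constants and $p$ its time bound, which we may take to be increasing. By Theorem 4.2 it is enough to construct a squaring procedure. So let $W$ and $x$ be given, with (G) solvable, and put $\delta:=\|Wx\|^2>0$. We must find $x'\in\Delta$ with $\|Wx'\|\le\delta$.

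We will apply $\mathcal A$ to matrices $Z$ with $m$ rows and at most $n':=2mn$ columns. Set $s:=m+p(m+n')$. By Gordan's theorem, when $h>0$ the system $Z^Ty\ge h$ is unsolvable exactly when $0$ lies in the convex hull $\operatorname{conv}Z$ of the columns of $Z$.

*We first show that $\mathcal A$ is correct, within its time bound, at every $s$-stable input $(Z,h)$ of these dimensions with $h>0$.* The unit cube based at $(Z,h)$ contains a point $(Z',h')$ of the net, and $h'>0$.

Follow the run of $\mathcal A$ on $(Z',h')$. After $t$ steps, each stored number is represented as a quotient $f/g$ of integer polynomials in the input and $\gamma$, with $g$ nonzero at this input. Both polynomials have degree at most $2^t$ and norm at most $2^{2^t-1}$. This follows by induction from the usual rules for fractions, the largest growth occurring in

$$
f/g\pm f'/g'=(fg'\pm f'g)/(gg').
$$

All these polynomials have size at most $s$, so they have the same signs at $(Z,h)$ as at $(Z',h')$. The run on $(Z,h)$ therefore never divides by zero, takes the same branches, and gives the same answer.

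The correct answer is also the same at the two points. Indeed, $0\in\operatorname{conv}Z$ if and only if some minimal linearly dependent set of columns has a dependence with all coefficients positive. By Cramer's rule, this is determined by the signs of the minors of $Z$. The minors have size at most $m\le s$, so their signs agree at $Z$ and $Z'$. This proves the claim.

*Next we show how to find weights at a stable input.* Suppose that $(Z,h)$ is $s$-stable, $h>0$, and $0\in\operatorname{conv}Z$. Deleting columns of $Z$, with the corresponding entries of $h$, preserves stability. Go through the columns once, and delete a column whenever other columns remain and $\mathcal A$ reports that $0$ is in their convex hull.

All the reports are correct, so we end with a minimal set of columns whose convex hull contains $0$. Such a set is affinely independent. Solving one linear system therefore gives $\lambda\ge0$ with $e^T\lambda=1$ and $Z\lambda=0$.

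*Finally we construct the inputs.* Apply Lemma 5.1 with $N=(m+1)n'$. Write each $u^i$ as a pair $(U^i,h^i)$ consisting of an $m\times n'$ matrix and a positive $n'$-vector. Let $L$ be the largest entry of any $u^i$, and set

$$
M:=2mL/\delta .
$$

Let $Z^0$ be the matrix with the $n'$ columns

$$
Mw_j\pm mL\,e_r\qquad(1\le j\le n,\ 1\le r\le m), \tag{8}
$$

where $e_r$ is the $r$th unit vector. Put $Z^i:=Z^0+U^i$. The vectors $u^i$ do not depend on the point to which they are added. We may thus take $w=(Z^0,0)$ in Lemma 5.1, and conclude that some $(Z^i,h^i)$ is $s$-stable.

We check that $0\in\operatorname{conv}Z^i$ for every $i\ge1$. Let $y\in\mathbb R^m$. Since (G) is solvable, $w_j^Ty\le0$ for some $j$. Choose $r$ and the sign in (8) so that $\pm y_r=-\|y\|_\infty$. The corresponding column of $Z^i$ has inner product with $y$ at most

$$
0-mL\|y\|_\infty+mL\|y\|_\infty=0 .
$$

So no $y$ has positive inner product with every column, and Gordan's theorem gives the assertion.

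Now run the deletion procedure on each $(Z^i,h^i)$, and test whether its output satisfies $\lambda\ge0$, $e^T\lambda=1$ and $Z^i\lambda=0$. The test is passed for at least one $i$. For such a $\lambda$, let $x'_j$ be the total weight on the $2m$ columns (8) that come from $w_j$. Then $x'\in\Delta$, and $-MWx'$ is a convex combination of vectors of norm at most $mL+\sqrt m\,L$. Hence

$$
\|Wx'\|\le2mL/M=\delta .
$$

We have used at most $Kn'$ calls to $\mathcal A$ and polynomially many other operations. None of these counts depends on $\delta$ or on the entries of $W$. ∎

In particular, an algorithm may be allowed to assume that it has been given a sufficiently large constant.

**Corollary 5.1.** For a system $Ax\ge b$, let $\beta$ be $2$ plus the sum of the squares of its entries. Let $\chi(A,b)$ be any function that, for some polynomial $p$, is at most $\beta^{2^{p(m+n)}}$ on integer data. Suppose that an algorithm with input $(A,b,M)$ decides $Ax\ge b$, in a number of steps polynomial in $m+n$ alone, whenever $M\ge\chi(A,b)$. Then (S) holds.

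**Proof.** On integer data a valid $M$ is obtained by repeatedly squaring $\beta$. This gives an algorithm to which Theorem 5.1 applies. ∎

For instance, $\chi$ may be the largest ratio of the absolute values of two nonzero minors of $(A,b)$. The corollary does not compute a valid $M$ for real data. It shows that one can do without it.

Lemma 5.1 is not special to linear programming, but Theorem 5.1 is. For example, the question whether some subset of $n$ real numbers sums to one has the answer "no" for almost all inputs, and this is of no help with the rest. For linear inequalities, an answer for nearby data produces either an exact solution or a number of a new order of magnitude. Lemma 3.1 limits how often the second outcome can occur.

## 6. Finite termination of Phase I

We now combine the results of sections 2 and 5.

**Theorem 6.1.** In the model of section 2, the following statements are equivalent.

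a) (S) holds, that is, Smale's ninth problem has a positive answer.

b) Some algorithm is polynomial and decides $Ax\ge b$ correctly on all integer inputs.

c) Some algorithm is polynomial and decides $Ax\ge b$ correctly on all real inputs outside a set of measure zero, for each $m$ and $n$.

d) A squaring procedure exists.

e) Some combined algorithm has (R), (M) and (T) on every admissible problem.

f) There are a combined algorithm and a polynomial $p$ such that, on every admissible problem with integer data, (M) and (T) hold and
$$
c^Tx^k-v(P)\le\tfrac12\,(c^Te-v(P))\quad\text{for some }k\le p(m+n).
$$

**Proof.** Clearly (a) implies (b) and (c). Each of these implies (a) by Theorem 5.1, and (d) implies (a) by Theorem 4.2. Also (e) implies (f). It remains to show that (a) implies (d) and (e), and that (f) implies (a).

Assume (a). We can then find a solution of any solvable system of inequalities in the usual way. Go through the inequalities, and turn each into an equation if the system stays solvable. At the end, every solution of the chosen equations solves the system. Otherwise the segment joining it to a feasible point would contain a feasible point at which a further inequality is tight.

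In particular we can solve (G) exactly, which gives (d). Applying the same method to primal-dual optimality conditions, we can compute the points $x^*$ and $x^\circ$ of Proposition 2.1 in polynomial time. The iterates $x^k:=\hat x^k$ of (1), for $k\ge1$, then give (e).

Now assume (f). We show how to decide (G) for an integer $m\times n$ matrix $W$. By Gordan's theorem this decides $W^Ty\ge h$ for every $h>0$, so that Theorem 5.1 yields (a). By repeating a column, we may assume that $n\ge2$. Compute the integers

$$
\beta:=1+\sum_{i,j}w_{ij}^2,\qquad Q:=n\beta(2\beta)^m,\qquad\nu:=n+3 .
$$

Consider the following problem in the $\nu$ variables $x=(y,\tau,\sigma_1,\sigma_2)$, where $y\in\mathbb R^n$:

$$
\begin{aligned}
(\mathrm P_W)\qquad\min\ \ &\sigma_1+\nu\sigma_2\\
&Wy-\tau We=0,\\
&e^Tx=\nu,\\
&\xi^Tx:=\nu Q\tau-e^Tx=0,\\
&x\ge0 .
\end{aligned}
$$

Its data are integers. The point $e$ satisfies the first two sets of equations, and $\xi^Te=\nu(Q-1)>0$. Every feasible point has $\tau=1/Q<1$.

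With this $\tau$ and $y=\tau e$, we obtain a feasible point by dividing the positive amount $\nu-(n+1)\tau$ between $\sigma_1$ and $\sigma_2$ in any way. This shows that $F_+(P_W)$ is nonempty, that the objective is not constant on the feasible region, and that

$$
v(P_W)\le\nu<\nu+1=c^Te .
$$

Thus $(\mathrm P_W)$ is admissible, and Lemma 2.1 applies to it. Run the algorithm of (f) for $p(m+1+\nu)$ iterations.

Suppose first that (G) has a solution $\bar x$. Then the point with $y=\tau e+(\nu-(n+1)\tau)\bar x$ and $\sigma_1=\sigma_2=0$ is feasible, so $v(P_W)=0$. By (f), one of the iterates we generate satisfies

$$
c^Tx^k\le(n+4)/2\le n+1. \tag{9}
$$

Suppose next that (G) has no solution, and let $\eta>0$ be the minimum of $\|W\bar x\|$ over $\Delta$. By Lemma 4.1 it is attained at a pure point. In (4) the numerator is then a positive integer. The denominator is at most $(2\beta)^m$ by Hadamard's inequality, since $E$ has at most $m$ columns, each of squared norm at most $2\beta$. Hence $\eta^2\ge(2\beta)^{-m}$, and so $\eta\ge(2\beta)^{-m}$.

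Every feasible point of $(\mathrm P_W)$ therefore satisfies

$$
\eta\,e^Ty\le\|Wy\|=\tau\|We\|\le n\beta/Q=(2\beta)^{-m}\le\eta .
$$

Thus $e^Ty\le1$ and $\sigma_1+\sigma_2\ge\nu-2=n+1$. It follows that $v(P_W)\ge n+1$, and Lemma 2.1 gives

$$
c^Tx^k>n+1\quad\text{for every }k. \tag{10}
$$

Comparing (9) and (10), we decide (G) in polynomially many steps. ∎

The last part of the proof uses only the objective values of the iterates and the fact that they eventually belong to strictly positive feasible points. It does not matter how the infeasibility is represented, which variables carry barrier terms, or which projection is used. In particular, consider any version of the algorithm of [17] within our model, whether based on the modifications in its section 6 or on the suggestion of Freund, reported there, to treat the artificial variable as free. If that version keeps (R) and (M), then a proof that it always ends phase I, even on admissible problems with integer data only, would solve Smale's ninth problem.
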